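# The Exchange Rate Between Solved Tasks and Samples in Successor Feature Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much interaction a solved source task saves in transfer reinforcement learning (RL) with successor features (SFs). The tasks share their dynamics and have rewards linear in a common feature. The only structural assumption is that the SFs of the policies under consideration share a last hidden layer of width $K$. That layer is unknown and may be arbitrarily complex. We prove that, given $n$ solved tasks from any task distribution, $(AHK/\epsilon)^{O(1+K/(1+n))}\log|\Pi|$ episodes suffice for $\epsilon$-accurate zero-shot transfer to a new task with any fixed confidence. Here $A$ is the number of actions, $H$ is the effective horizon and $\Pi$ is the policy class. We also prove that $A^{\Omega(K/(1+n))}$ episodes are necessary. Source tasks therefore divide the exponent of the sample complexity, and $O(K)$ of them make it polynomial. No closeness between tasks, good initialization or data coverage is needed. The proof rests on a noise-tolerant determinant bound, which shows that one failed transfer exposes many hidden directions at once.

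## 1 Introduction

An RL agent often faces many tasks in one environment. Solving one of them from scratch can take exponentially many episodes, so solutions to earlier tasks should be reused. SFs are the standard tool when only the reward changes [1]. The SF of a policy gives its value on every task, and generalized policy improvement (GPI) acts greedily on the best of the stored values.

Zhang et al. [2] analyze this scheme with deep networks, under the name SF-DQN. Their aim is to prove that transfer makes learning faster. Their analysis starts near the true weights, with a behavior policy close to the optimal one, and GPI then improves a constant in the convergence rate. Their zero-shot bound, like that of [1], is proportional to the distance from the target to the nearest source. For tasks spread over a sphere, making this distance small takes exponentially many sources in the task dimension.

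**Focus of this paper.** We ask the global question: if $n$ tasks have been solved, and none need be close to the target, how much interaction is still required? The answer is governed by the ratio of the width of the last hidden layer to $n$.

**Contributions.**

**(C1) An upper bound for every number of source tasks.** For failure probability $\delta$, we give an algorithm whose sample complexity is a polynomial raised to the power $1+K/(1+\delta n)$. It sees the target only after all interaction has ended. The bound does not depend on the number of states or on the task dimension.

**(C2) A lower bound with the same exponent.** Every learner needs $A^{\Omega(K/(1+\delta n))}$ episodes, even if it can interact after seeing the target.

**(C3) An oracle-efficient method at the polynomial end.** The algorithm in (C1) uses exhaustive search. If the policy class is closed under greedy improvement, $O(K/\delta)$ sources also allow the target to be learned with a classification oracle.

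### 1.1 Related Works

**Successor features in RL.** Besides the distance bounds of [1, 2], one can build a library containing an optimal policy for every task, or a smaller basis steered by a learned meta-policy [3]. Such libraries can be exponentially large, and these results do not bound the interaction needed to build them.

**RL with a shared representation.** If the last layer is known and represents the values of all policies, polynomially many episodes suffice [4]. Representation transfer has been proved for low-rank transitions when a class containing the true features is given [5]. We assume neither low-rank transitions nor such a class. Closest to our setting, Sekhari et al. [6] compete with an arbitrary policy class in a rank-$K$ MDP using $\widetilde O(H^{4K}A^{3K}\log|\Pi|/\epsilon^2)$ episodes, and they show that exponential dependence on $K$ is necessary. This corresponds to our endpoint $n=0$, where our assumption is weaker and our dependence on $\epsilon$ is worse. Xu et al. [7] use the policies of other tasks for exploration under a diversity condition.

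**Learning automata.** Our algorithm follows the counterexample-driven approach of Angluin [8] and its extension to weighted automata [9]. For deterministic automata with exact answers, a trade-off of the same shape between equivalence and membership queries is due to Balcázar et al. [10]. Testing all short insertions goes back to conformance testing [11]. Bounded-coefficient representations are used to control noise in learning low-rank sequence models [12, 13], and our potential function is based on the maximal-volume principle [14]. The new step is to obtain the whole trade-off for real-valued, approximately low-rank systems observed with noise.

## 2 Preliminaries

**Markov decision process.** There are an arbitrary state space, $A\ge2$ actions, an initial distribution and a discount $\gamma\in(0,1)$. Each transition reveals a feature $\phi(s,a,s')\in\mathbb R^d$ with $\|\phi\|\le1$. A task is a vector $w$ with $\|w\|\le 1$, and its reward is $w^\top\phi$. An episode starts from the initial distribution and runs until the learner stops it. There is no simulator.

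**Policies as words.** Let $\Pi$ be a known finite set of rules mapping states to actions, and fix $\pi_0\in\Pi$. For greedy policies of finite-precision networks, $\log_2|\Pi|$ is at most the number of parameter bits. A *word* $x=x_1\cdots x_j\in\Pi^*$ is the policy that uses $x_t$ at step $t\le j$ and $\pi_0$ afterwards. The empty word is $\varnothing$. A *factor* of $x$ is a contiguous subword, possibly empty. We write $x_{\le t}$ and $x_{>t}$ for prefixes and suffixes.

**Successor features.** The normalized SF of $x$ is
$$\Psi(x)=(1-\gamma)\,\mathbb E_x\sum_{t\ge1}\gamma^{t-1}\phi(s_t,a_t,s_{t+1}),$$
and its value on task $w$ is $w^\top\Psi(x)$. Let $\psi^x(s,a)$ be the same expectation when $(s_1,a_1)=(s,a)$ and $x$ is followed from step 2.

Fix an integer $H\ge1/(1-\gamma)$, an accuracy $\epsilon\in(0,1)$ and $\delta\in(0,1/4]$. Replacing a stationary policy $\pi\in\Pi$ by the word $\pi^H$ changes its value by at most $2\gamma^H$.

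## 3 Problem Formulation and Algorithm

**Problem formulation.** A *solved task* is a pair $(w,x)$ with a reference policy $x\in\Pi^H$. The reference may be optimal, best in class, or the output of any single-task solver. The learner maintains a map $w\mapsto\hat x(w)$. It *fails* on $(w,x)$ if
$$w^\top\Psi(\hat x(w))<w^\top\Psi(x)-\epsilon,$$
and then $(w,x)$ is a *counterexample*. We study two protocols.

- **Sequential tasks.** Counterexamples arrive in an arbitrary adaptive order, and we count them.
- **Random tasks.** The learner receives $n$ independent solved tasks from an unknown distribution. It is tested on a fresh draw, of which it sees only $w$.

### 3.1 Transfer by Linear Combination of Successor Features

GPI takes a maximum over stored SFs. Our algorithm instead writes the SF of each policy as a signed combination of stored SFs. It has an integer parameter $r\ge1$ and uses the thresholds
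$$\xi=\frac{\epsilon}{200HK},\qquad \rho=\frac{\xi}{32Hr^2},\qquad \lambda=\rho^{2r},\qquad \tau=\rho^{4r+3}.\tag{1}$$

**Queries.** A *query* is a pair of words $(p,q)$. For every $v\in\Pi^{\le r}$, it returns an estimate $G(pvq)$ that lies in the unit ball and is within $\tau$ of $\Psi(pvq)$. It is implemented by taking random actions in place of $v$ (Lemma 3). The first estimate of each word is stored and always reused.

**Tests.** For a formal combination of words $a=\sum_p a_p\,p$, write
$$av=\sum_pa_p\,pv,\qquad G(a)=\sum_pa_pG(p),\qquad \|a\|_1=\sum_p|a_p|.$$
A *test* is a pair $u=(q,w)$ of a word and a task. Its value on $a$ is $\langle a,u\rangle=w^\top G(aq)$.

**Libraries.** A *library* $(P,T)$ of size $k$ consists of $k$ words and $k$ tests. Its *score* is
$$\Phi(P,T)=\lambda^{-k}\,\big|\det(\langle p,u\rangle)_{p\in P,u\in T}\big|.$$
The empty library has score 1. Let $\bar P=P\cup\{\varnothing\}$, and let $\bar T$ consist of $\varnothing$ and the words occurring in $T$. Define
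$$T^{(j)}=\{(vq,w):v\in\Pi^{\le j},\ (q,w)\in T\}\ \cup\ \{(v,w):v\in\Pi^{\le j},\ \|w\|\le1\}.$$

**Certificates.** A *certificate* for $x\in\Pi^H$ is a sequence $c_0,\dots,c_H$ of combinations of $P$, with coefficients in $[-2,2]$, whose *defects*
$$\Delta_0=\varnothing-c_0,\qquad \Delta_t=c_{t-1}x_t-c_t$$
satisfy
$$|\langle\Delta_t,u\rangle|\le4\lambda\qquad\text{for all }t\text{ and all }u\in T^{(r-1)}.\tag{2}$$
It predicts $\hat\Psi(x)=G(c_H)$. The queries in $\bar P\times\bar T$ suffice to check (2) for every $x$.

**Algorithm 1.**

1. Start with the empty library. Make the queries in $\bar P\times\bar T$ now and whenever the library changes.
2. *Self-check.* While some $x\in\Pi^H$ has no certificate, query $(x_{\le t},q)$ for all $0\le t\le H$ and $q\in\bar T$. Then at least double the score, either by replacing a word of $P$ with a prefix of $x$, or by adding a prefix of $x$ and a test from $T^{(r)}$.
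3. *Transfer.* Fix one certificate for each word. Set $\hat x(w)\in\arg\max_{x\in\Pi^H}w^\top\hat\Psi(x)$.
4. *Update.* On a counterexample $(w,x)$, let $F$ be the set of factors of $x$ and of $\hat x(w)$. Let $F^r$ be the set of concatenations of $r$ such factors. Make the queries in $\bar P\times F^r$. Move to the highest-scoring library of size at most $k+r$ with words in $\bar P\,\Pi^{\le r}$ and tests in $T\cup(F^r\times\{w\})$. Return to step 2.

## 4 Theoretical Results

### 4.1 Summary of Major Theoretical Findings

| Symbol | Meaning |
|---|---|
| $K$ | Width of the shared last hidden layer |
| $n$ | Number of solved source tasks |
| $r$ | Number of consecutive random actions in a query |
| $\Lambda$ | $AHK/\epsilon$ |
| $C$ | A sufficiently large absolute constant |

**(T1) Longer random probes replace solved tasks.** With $\Lambda^{O(r)}\log|\Pi|$ episodes, the learner receives at most $12K/r$ counterexamples over its lifetime (Theorem 1).

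**(T2) The exponent $K/(1+\delta n)$ is achievable and necessary** for random tasks, up to a constant factor (Theorems 2 and 3).

**(T3) With $O(K/\delta)$ sources, greedy closure gives oracle efficiency** (Theorem 4).

### 4.2 Assumptions

**Assumption 1 (Shared last layer).** There are a bounded map $f(s,a)\in\mathbb R^K$ and matrices $W_x\in\mathbb R^{d\times K}$ such that
$$\|\psi^x(s,a)-W_xf(s,a)\|\le\eta\qquad\text{for all }x\in\Pi^*\text{ and all }(s,a).$$

The learner knows $K$ and nothing else about $f$ or $W_x$. There is no conditioning requirement. The assumption holds with $\eta=0$ in each of the following cases.

- The functions $Wf$ are closed under the expected SF-DQN target $\psi\mapsto\mathbb E[(1-\gamma)\phi+\gamma\psi(s',\pi(s'))\mid s,a]$ for every $\pi\in\Pi$.
- The transition kernel has rank $K$ and $\phi$ depends only on $s'$. For general $\phi$, width $K+d$ suffices.
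- The environment is partially observable with $K$ hidden states, and $\phi$ and the rules depend on the latest observation. Here $s$ is the history and $f$ is the law of the next hidden state.

Assumption 1 covers more policies than the realizability assumption of [2], which concerns only optimal SFs. Some strengthening is necessary. For one task with $d=1$, the optimal SF has width one in every MDP, including arbitrarily long combination locks. The initialization, ergodicity and policy-smoothness conditions of [2] are not used.

### 4.3 Main Theoretical Findings

#### 4.3.1 Transfer over an arbitrary task sequence

**Theorem 1.** *Let $1\le r\le13K$, and suppose Assumption 1 holds with $\eta\le\Lambda^{-Cr}$. With probability at least $1-\delta$, Algorithm 1 receives at most $12K/r$ counterexamples and uses at most $\Lambda^{Cr}\log(|\Pi|/\delta)$ episodes in total. The episodes have mean length $1/(1-\gamma)$.*

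**Remark 1 (The two endpoints).** With $r=1$, the learner uses polynomially many episodes and needs at most $12K$ corrections over an infinite task sequence. With $r=13K$, no counterexample exists, so it competes with all of $\Pi^H$ on all tasks without any source.

#### 4.3.2 The value of $n$ solved tasks

**Theorem 2 (Upper bound).** *Let $R=1+K/(1+\delta n)$, and suppose Assumption 1 holds with $\eta\le\Lambda^{-CR}$. There is a learner that, for every task distribution, fails with probability at most $\delta$ and uses at most*
$$\Lambda^{CR}\log\frac{|\Pi|}{\delta}+\frac{Cn}{\epsilon^2}\log\frac{n+1}{\delta}$$
*episodes, all before the target is revealed.*

Sources beyond the first $\lceil K/\delta\rceil$ can be ignored, so the second term is always polynomial in $K$, $1/\epsilon$ and $1/\delta$.

**Theorem 3 (Lower bound).** *Let $K\ge2$, $\gamma\ge1-1/K$ and $\epsilon\le1/8$. Suppose a learner uses $n$ solved tasks and at most $N$ episodes. Suppose it fails with probability at most $\delta$ on every instance satisfying Assumption 1 with $\eta=0$, $|\Pi|=A$, $d\le K$ and optimal references. Then*
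$$N\ \ge\ \tfrac12A^{K/(1+8\delta n)-3}-8.$$
*This holds even if the episodes are arbitrarily long, they are collected after the target is revealed, and the output is an arbitrary policy.*

**Remark 2 (The exchange rate).** The two exponents agree up to constants, and only the bases $A$ and $\Lambda$ differ. If $A\ge HK/\epsilon$, then $\Lambda\le A^2$ and the bases agree up to a power as well. In general, $K/\delta$ sources suffice for polynomial sample complexity, and this number is necessary up to a logarithmic factor.

**Remark 3 (GPI does not achieve this rate).** Let $d=j+1$ and $w=(1,\sigma)/\sqrt d$, with $\sigma$ uniform on $\{\pm1\}^j$. At the start, a safe action leads in two steps to an absorbing state with feature $e_0/2$. The other action leads to a uniform state $i\in[j]$, whose two actions enter absorbing states with features $\pm e_i$. All other features vanish, and $K=O(j)$.

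The second action is optimal. With exact source SFs, GPI takes it only if some source $\sigma'$ has $\sigma^\top\sigma'\ge j/2$. By Hoeffding's inequality this has probability at most $ne^{-j/8}$. Otherwise GPI loses $\gamma/(2\sqrt d)$. At this accuracy GPI needs $e^{\Omega(K)}$ sources.

#### 4.3.3 Oracle-efficient transfer

**Theorem 4.** *Suppose $\eta=0$ and $n\ge1$. Suppose that, for every task $w$ in the support and every word $x$, $\Pi$ contains a rule that is greedy for $w^\top\psi^x$. Then some learner fails with probability at most $\delta+K/(n+1)$. After seeing the target, it uses $O(A^2n^2H^5\epsilon^{-2}\log(H|\Pi|/\delta))$ episodes and $H$ calls to a cost-sensitive classification oracle for $\Pi$.*

This result is a short combination of policy search by dynamic programming [15] with a barycentric spanner [16].

### 4.4 Technical Challenges and Comparison with Existing Works

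**Beyond local analysis.** The hidden layer may be unidentifiable, so distance to the true weights cannot measure progress as it does in [2]. We use the score, which depends only on observed SFs. Its logarithm is at most of order $K\log(1/\lambda)$. Certificates keep all coefficients bounded, so prediction errors add over the horizon instead of multiplying.

**Beyond exact automata.** With exact answers, progress is measured by counting states or dimensions [8, 9, 10]. With noise, a direction barely above the threshold $\lambda$ contributes almost nothing. To get $O(K/r)$ updates, each counterexample must supply $r$ directions that together gain a factor $\lambda^{-\Omega(r)}$. They must also lie in a set small enough to search. Lemma 7 provides both properties. It finds a large $r\times r$ minor whose columns are made by cutting and rejoining pieces of the mispredicted policy.

## 5 Conclusions

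When SFs share a last layer of width $K$, having $n$ solved tasks reduces the exponent of the sample complexity from $K$ to $K/(1+\delta n)$, and no learner does better. This benefit requires no similarity between tasks. The main result is statistical: it says nothing about gradient training, and its polynomial has large degree. It remains open to find the best base of the exponent and to obtain the whole trade-off with an oracle-efficient algorithm.

# Appendix

Appendix A records two standard facts. Appendices B–E prove Theorems 1–4. Appendix F proves the lemmas used for Theorem 1, and Appendix G proves the determinant bound behind them.

## A Notations and Preliminary Results

For a finite matrix $M$, let $V_j(M)$ be the largest absolute value of a $j\times j$ minor, with $V_0=1$. Let $\alpha_j(M)$ be the distance from $M$ to the matrices of rank less than $j$, in the entrywise maximum norm. Passing to a submatrix cannot increase $\alpha_j$.

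**Lemma 1 (cf. [14]).** *If $\alpha_j(M)>0$, then $V_j(M)\ge\alpha_j(M)V_{j-1}(M)>0$. The inverse of a $j\times j$ submatrix attaining $V_j(M)$ has entries of absolute value at most $1/\alpha_j(M)$.*

*Proof.* The rank of $M$ is at least $j$, so $V_{j-1}>0$. Let $M[I,J]$ attain $V_{j-1}$. The matrix $M[\cdot,J]\,M[I,J]^{-1}M[I,\cdot]$, read as zero if $j=1$, has rank $j-1$. By the Schur complement formula, each entry of its difference from $M$ is zero or, up to sign, a $j\times j$ minor divided by $V_{j-1}$. Hence $\alpha_j\le V_j/V_{j-1}$. The second claim follows from the cofactor formula. ∎

**Lemma 2 ([17]).** *The average of $N$ independent mean-zero vectors in a Hilbert space, each of norm at most $b$, has norm at least $\tau$ with probability at most $2\exp(-N\tau^2/(2b^2))$.*

## B Proof of Theorem 1

Put $D=2K+1\le3K$. By (1) and $r\le13K$, we have $19K\le1/\rho\le\Lambda^{O(1)}$. For large $C$, the hypothesis on $\eta$ gives $4H\eta\le\tau$.

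**Lemma 3 (Cost of a query).** *For $\delta'\le1/2$, a query can be answered with failure probability $\delta'$ using $\Lambda^{O(r)}\log(|\Pi|/\delta')$ episodes.*

In Lemmas 4–6, $G$ is a fixed function from $\Pi^*$ to the unit ball with $\|G(x)-\Psi(x)\|\le\tau$ for all $x$.

**Lemma 4 (The score is bounded).** *A library of size $k\le19K$ has score at most $\rho^{-3rD}$. If also $k>2D$, its score is less than 1.*

**Lemma 5 (Self-checks make progress).** *If the score is positive and $x$ has no certificate, then one of the moves in step 2 at least doubles the score.*

**Lemma 6 (Counterexamples make large progress).** *If the score is positive and $k\le2D$, then step 4 multiplies the score by at least $\rho^{-3r^2/4}$.*

*Proof of Theorem 1.* First suppose that all queries are answered by a fixed $G$ as above. We claim that the library always has score at least 1 and size at most $2D$. This holds initially. By Lemmas 5 and 6, each move increases the score. The new size is at most $2D+r\le19K$, so Lemma 4 shows that it is at most $2D$.

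The score therefore stays below $\rho^{-3rD}$. By Lemma 6, the number of counterexamples is at most
$$\frac{3rD}{3r^2/4}=\frac{4D}{r}\le\frac{12K}{r}.$$

Every move at least doubles the score, so there are at most $3rD\log_2(1/\rho)$ moves. Since $|F|\le3H^2$, each move causes $O(K^2+KH+K(3H^2)^r)$ queries. The total number of queries is thus at most a deterministic number $Q=\Lambda^{O(r)}$.

Now answer each query by Lemma 3 with $\delta'=\delta/Q$ and fresh episodes, and stop the algorithm if it asks for more than $Q$ queries. With probability at least $1-\delta$, all answers are accurate. On this event, define $G$ by the stored estimates on the words that were estimated, and by $\Psi$ elsewhere. The actual run is a run with this fixed $G$, so the bounds above apply and the algorithm is never stopped. Multiplying $Q$ by the cost of a query gives the episode bound. ∎

## C Proof of Theorem 2

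We use the standard online-to-batch conversion. Run Algorithm 1 with accuracy $\epsilon/2$, confidence parameter $\delta/4$ and
$$r=\min\Big\{13K,\ \Big\lceil\frac{24K}{\delta(n+1)}\Big\rceil\Big\}=O(R).$$
Then $m=\lfloor12K/r\rfloor$ satisfies $m/(n+1)\le\delta/2$.

To process a source $(w,x)$, estimate $w^\top(\Psi(x)-\Psi(\hat x(w)))$ to within $\epsilon/4$, with failure probability $\delta/(4(n+1))$. This takes $O(\epsilon^{-2}\log((n+1)/\delta))$ episodes. Pass the source to step 4 if the estimate exceeds $3\epsilon/4$. When the estimates are accurate, every source passed on is a counterexample at accuracy $\epsilon/2$, and every failure at accuracy $\epsilon$ is passed on.

Choose $J$ uniformly from $\{0,\dots,n\}$, process the first $J$ sources, and output the current map $\hat x$.

For the analysis, imagine processing $n+1$ independent solved tasks. Task $J+1$ has the law of the target and is independent of the map built before it. The failure probability is therefore the expected fraction of these $n+1$ tasks on which the current map fails. With probability at least $1-\delta/2$, there are at most $m$ such tasks. So the failure probability is at most $m/(n+1)+\delta/2\le\delta$. ∎

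## D Proof of Theorem 3

Let $m=1+\lfloor8\delta n\rfloor$ and $\ell=\lfloor K/m\rfloor-2$, so that $\ell\ge K/(1+8\delta n)-3$. If $\ell<1$, the claim is vacuous.

**The environment.** We use $m$ combination locks. Draw independent uniform keys $\kappa_1,\dots,\kappa_m\in[A]^\ell$. Let $u_i$ be the action string consisting of $i-1$ ones, then a two, then $\kappa_i$. No $u_i$ is a prefix of another, and $|u_i|\le m+\ell<K$.

The states are the action strings of length at most $K$, together with absorbing goals $g_1,\dots,g_m$. The start is the empty string. Strings of length $K$ are absorbing. At a shorter string $s$, action $a$ leads to $g_i$ if $sa=u_i$, and otherwise to $sa$. Set $\phi=e_i$ when $s'=g_i$, and $\phi=0$ otherwise. Let $\Pi$ consist of the $A$ constant rules.

Each $\psi^x(s,a)$ depends only on the next state. It vanishes unless that state is a goal or a nonempty proper prefix of some $u_i$. There are at most $m(\ell+2)\le K$ such states. Taking $f$ to be their indicator vector proves Assumption 1 with $\eta=0$.

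**The tasks.** With probability $1-4\delta$, the task is $w=0$ with a fixed reference. Otherwise it is $e_i$ for a uniform $i$, and its reference is $u_i$ padded with ones to length $H$. This reference is optimal, and its value is $\gamma^{|u_i|-1}\ge(1-1/K)^K\ge1/4$.

**The bound.** The target is some $e_i$ that is absent from the sources with probability at least $4\delta(1-4\delta n/m)\ge2\delta$. This event is independent of the keys. Condition on it, on all task indices, on the other keys and on the learner's randomness. The key $\kappa_i$ is still uniform.

Run the learner in the environment with lock $i$ removed. Each episode tries at most one candidate for $\kappa_i$. The output policy tries at most eight candidates with probability at least $1/8$ each. If $\kappa_i$ is none of these $N+8$ candidates, then the run in the true environment is identical, and the output has value less than $1/8$. This is a failure. Averaging over the keys gives
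$$\delta\ge2\delta\big(1-(N+8)A^{-\ell}\big),$$
so $N\ge A^\ell/2-8$. ∎

## E Proof of Theorem 4

Let $\mu_p$ be the law of the state reached after following the word $p$. Let $\nu$ be the average of $\mu_p$ over the $nH$ source prefixes of lengths $0,\dots,H-1$.

Build $\hat x$ backwards. For $t=H,\dots,1$, put $Q_t=w^\top\psi^{\hat x_{>t}}$. To draw a sample, roll in to $s\sim\nu$, take a uniform action and continue with $\hat x_{>t}$. From the uniform action on, stop after each step with probability $1-\gamma$, and record the last reward. One oracle call finds the rule $\hat x_t$ maximizing the importance-weighted estimate of $\mathbb E_\nu Q_t(s,\pi(s))$. Define
$$e_t(s)=\max_aQ_t(s,a)-Q_t(s,\hat x_t(s))\ge0.$$
The class $\Pi$ contains a rule $\pi^+$ greedy for $Q_t$. By Hoeffding's inequality, the stated sample size gives $\mathbb E_\nu e_t\le\epsilon/(nH^2)$ for all $t$, with probability at least $1-\delta$.

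For nonempty $p$, let $z_p=\mathbb E_pf(s_{|p|},a_{|p|})$. Then
$$\gamma\,\mathbb E_{\mu_p}e_t=w^\top\big(W_{\pi^+\hat x_{>t}}-W_{\hat x_t\hat x_{>t}}\big)z_p,$$
which is linear in $z_p$.

Consider the nonempty proper prefixes of all $n+1$ references, including that of the target. Among them choose prefixes whose vectors $z_p$ form a basis of maximal volume for the span, by a rule that ignores the order of the references. By Cramer's rule, each $z_p$ is a combination of this basis with coefficients in $[-1,1]$.

At most $K$ references are the sole owner of a basis prefix. By exchangeability, with probability at least $1-K/(n+1)$ every basis prefix belongs to a source. In that case, since $e_t\ge0$, each proper prefix $p$ of the target reference $x$ satisfies
$$\mathbb E_{\mu_p}e_t\le nH\,\mathbb E_\nu e_t\le\epsilon/H.$$
For $p=\varnothing$ this holds directly. Changing one rule at a time gives
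$$w^\top(\Psi(x)-\Psi(\hat x))=\sum_{t=1}^H\gamma^{t-1}\,\mathbb E_{s\sim\mu_{x_{<t}}}\big[Q_t(s,x_t(s))-Q_t(s,\hat x_t(s))\big]\le\epsilon.\qquad∎$$

## F Proofs of the Lemmas in Appendix B

### F.1 Proof of Lemma 3

Fix $0\le j\le r$. In each episode follow $p$, take $j$ uniform actions, and then follow $q$ and $\pi_0$. Stop after each step with probability $1-\gamma$, and let $Y$ be the last feature observed.

For $v\in\Pi^j$, multiply $Y$ by $A\cdot\mathbf 1\{a=v_i(s)\}$ for each random step $i$ that was executed, where $(s,a)$ is the pair at that step. The result has mean $\Psi(pvq)$ and norm at most $A^r$.

By Lemma 2 and a union bound over $j$ and $v$, it suffices to use $O(rA^{2r}\tau^{-2}\log(|\Pi|/\delta'))$ episodes for each $j$. Projecting the averages onto the unit ball does not increase their error. Finally, $\tau^{-1}=\Lambda^{O(r)}$. ∎

### F.2 Proof of Lemma 4

For nonempty $p$, the policies $pq$ and $p$ agree through step $|p|$. Hence
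$$\Psi(pq)-\Psi(p)=\gamma^{|p|-1}\,\mathbb E_p\big[(\psi^q-\psi^\varnothing)(s_{|p|},a_{|p|})\big].$$
This is within $2\eta$ of $(W_q-W_\varnothing)z_p$, where now $z_p=\gamma^{|p|-1}\mathbb E_pf(s_{|p|},a_{|p|})$.

Let $U$ be the orthogonal projection onto the range of $W_\varnothing$. The Bellman equation
$$(1-\gamma)\,\mathbb E[\phi\mid s,a]=\psi^\varnothing(s,a)-\gamma\,\mathbb E[\psi^\varnothing(s',\pi_0(s'))\mid s,a]$$
shows that its left side is within $2\eta$ of that range. Summing over time gives $\|\Psi(p)-U\Psi(p)\|\le2H\eta$. Thus $\langle p,(q,w)\rangle$ is within $\tau+4H\eta\le2\tau$ of
$$w^\top U\Psi(p)+w^\top(W_q-W_\varnothing)z_p.$$
As a matrix indexed by $p$ and $(q,w)$, this expression has rank at most $2K$. The row $p=\varnothing$ adds at most one. So every library matrix is entrywise within $2\tau$ of a matrix of rank at most $D$.

The entries of a library matrix lie in $[-1,1]$, and $k\le1/\rho$. Its singular values therefore satisfy $\sigma_i\le1/\rho$ for all $i$, and $\sigma_i\le2k\tau\le\rho\lambda^2$ for $i>D$. Consequently
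$$\Phi=\prod_{i=1}^k\frac{\sigma_i}{\lambda}\le(\rho\lambda)^{-\min\{k,D\}+\max\{k-D,0\}}.$$
This is less than 1 when $k>2D$. It is always at most $(\rho\lambda)^{-D}\le\rho^{-3rD}$. ∎

### F.3 Proof of Lemma 5

The library matrix is invertible. So there is a unique combination $c_t$ of $P$ such that $e_t=x_{\le t}-c_t$ vanishes on $T$.

By Cramer's rule, replacing $p\in P$ with $x_{\le t}$ multiplies the score by the absolute value of the coefficient of $p$ in $c_t$. By the Schur complement formula, adding $x_{\le t}$ and a test $u$ multiplies it by $|\langle e_t,u\rangle|/\lambda$.

Suppose no move doubles the score. Then all coefficients lie in $[-2,2]$, and $|\langle e_t,u\rangle|\le2\lambda$ on $T^{(r)}$. The defects of $(c_t)$ are $\Delta_0=e_0$ and $\Delta_t=e_t-e_{t-1}x_t$. Prepending $x_t$ to a test in $T^{(r-1)}$ gives a test in $T^{(r)}$, so (2) holds. Thus $x$ has a certificate, a contradiction. ∎

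### F.4 Proof of Lemma 6

We need the following lemma, which is proved in Appendix G. It makes no rank assumption.

**Lemma 7 (A delayed signal forces a large minor).** *Let $0<\xi\le1$ and $\rho=\xi/(32Hr^2)$. Let $g:\Pi^*\to[-1,1]$ satisfy $|g(v)|\le\rho^r$ whenever $|v|\le r-1$. Suppose $|g(y)|\ge\xi$ for a word $y$ of length at most $H$. Then there are $v_1,\dots,v_r\in\Pi^{\le r-1}$ and words $q_1,\dots,q_r$, each a concatenation of $r$ factors of $y$, such that*
$$\big|\det(g(v_iq_j))_{i,j\le r}\big|\ge\rho^{r(r+1)/2}.$$

**Step 1: one defect has a delayed effect.** Let $(w,x)$ be the counterexample and $\hat x=\hat x(w)$. Since $\tau\le\epsilon/4$, we have $w^\top(G(x)-G(\hat x))>\epsilon/2$. On the other hand, $w^\top(\hat\Psi(x)-\hat\Psi(\hat x))\le0$. So some $z\in\{x,\hat x\}$ satisfies $|w^\top(G(z)-\hat\Psi(z))|>\epsilon/4$.

The defects of its certificate telescope:
$$z-c_H=\sum_{t=0}^H\Delta_t\,z_{>t}.$$
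Hence $|w^\top G(\Delta_tz_{>t})|\ge\epsilon/(8H)$ for some $t$. Put
$$\Delta=\frac{\Delta_t}{4k+1},\qquad y=z_{>t},\qquad g(v)=w^\top G(\Delta v).$$
Since $\|\Delta\|_1\le1$, we have $|g|\le1$. Since $4k+1\le25K$, we have $|g(y)|\ge\xi$. By (2), $|g(v)|\le4\lambda\le\rho^r$ for $|v|\le r-1$. Lemma 7 gives $v_i\in\Pi^{\le r-1}$ and $q_j\in F^r$ such that $Z=(g(v_iq_j))$ has $|\det Z|\ge\rho^{r^2}$.

**Step 2: attach the minor to the library.** Let $B$ be the current library matrix, and let $\Phi'$ be the score after step 4. Index columns by $T$, followed by $(q_1,w),\dots,(q_r,w)$. Form
$$M=\begin{pmatrix}B&*\\0&Z\end{pmatrix},$$
whose first $k$ rows are the values of the words in $P$ on these tests.

Row $k+i$ is the row of values of $\Delta v_i$, with its entries on $T$ erased. It is therefore a sum of two parts:

- A combination of the rows of words in $\bar P\,\Pi^{\le r}$, with absolute coefficients summing to at most 1.
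- A combination of coordinate vectors, with absolute coefficients summing to at most $4k\lambda/(4k+1)\le\lambda$, by (2).

Expand $\det M$ multilinearly in the last $r$ rows. Consider a determinant in the expansion that contains $j$ coordinate vectors. It is either zero or, up to sign, the determinant of a library of size $k+r-j$ that step 4 considers. Its absolute value is thus at most $\Phi'\lambda^{k+r-j}$. The coefficients of these determinants have total absolute value at most $\binom rj\lambda^j$. Summing over $j$ gives
$$|\det B|\,|\det Z|=|\det M|\le2^r\lambda^{k+r}\Phi'.$$
Therefore
$$\frac{\Phi'}{\Phi}\ge\frac{\rho^{r^2}}{(2\lambda)^r}=2^{-r}\rho^{-r^2}\ge\rho^{-3r^2/4},$$
where the last step uses $\rho\le1/16$. ∎

## G Proof of Lemma 7

Extend $g$ linearly to combinations of words. Let $F$ be the set of factors of $y$, and define
$$M_j=(g(vq))_{v\in\Pi^{\le j-1},\ q\in F^j},\qquad a_j=\alpha_j(M_j)\le1.$$
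Since $\varnothing\in F$, the matrix $M_j$ is a submatrix of $M_{j+1}$. We prove by induction that $a_j\ge\rho^j$ for $j\le r$. The base case is $a_1\ge|g(y)|\ge\rho$.

Let $j<r$ and $a_j\ge\rho^j$, and suppose that $a_{j+1}<\rho a_j$. We will simulate $y$ by a bounded combination of short words, and so contradict $|g(y)|\ge\xi$.

**Step 1: a well-conditioned basis.** Put $\beta=\rho a_j$. There is a matrix $N$ of rank at most $j$ that is entrywise within $\beta$ of $M_{j+1}$. Its restriction $N'$ to the indices of $M_j$ has $\alpha_j(N')\ge a_j-\beta\ge a_j/2$. By Lemma 1, there are $I\subseteq\Pi^{\le j-1}$ and $J\subseteq F^j$, both of size $j$, such that the entries of $N[I,J]^{-1}$ are at most $2/a_j$ in absolute value.

For a combination $b$ of words in $\Pi^{\le j}$, let $\mathcal R(b)$ be the combination of $I$ with coefficient vector $N[b,J]\,N[I,J]^{-1}$. The columns $J$ span the column space of $N$, so $N[b-\mathcal R(b),\cdot]=0$. It follows that
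$$\big|g\big((b-\mathcal R(b))\,q\big)\big|\le\beta\big(\|b\|_1+\|\mathcal R(b)\|_1\big)\qquad\text{for all }q\in F^{j+1}.\tag{3}$$
Set $L=4j^2/a_j\ge1$, and note that $L\beta\le4r^2\rho$. The bound on the inverse gives
$$\max_{q\in J}|N[b,q]|\le2\quad\Longrightarrow\quad\|\mathcal R(b)\|_1\le L.\tag{4}$$

**Step 2: the simulation stays bounded.** Let $m=|y|$, and write $y_{(i,t]}=y_{i+1}\cdots y_t$. Define
$$b_0=\varnothing,\qquad h_t=\mathcal R(b_t),\qquad b_{t+1}=h_ty_{t+1},\qquad e_t=b_t-h_t.$$
Each $b_t$ is supported on $\Pi^{\le j}$, and
$$b_t=y_{\le t}-\sum_{i<t}e_i\,y_{(i,t]}.\tag{5}$$

We claim that $\|h_t\|_1\le L$ for all $t\le m$. Suppose this holds before time $t$. Then $\|b_i\|_1\le L$ for all $i\le t$. For $q\in J$, the word $y_{(i,t]}q$ belongs to $F^{j+1}$. So (3) and (5) give $|g(b_tq)|\le1+2tL\beta$, and
$$|N[b_t,q]|\le1+(2H+1)L\beta\le2.$$
Now (4) proves the claim at time $t$.

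**Step 3: the contradiction.** By (5),
$$y=h_m+\sum_{i=0}^me_i\,y_{(i,m]}.$$
The combination $h_m$ is supported on words of length at most $r-1$. Hence
$$|g(h_m)|\le L\rho^r\le4r^2\rho^{r-j}\le4r^2\rho.$$
By (3), each of the other $m+1$ terms contributes at most $2L\beta\le8r^2\rho$. Thus
$$|g(y)|\le4r^2\rho\,(2H+3)\le20Hr^2\rho<\xi,$$
a contradiction. So $a_{j+1}\ge\rho a_j\ge\rho^{j+1}$, which completes the induction.

Finally, $\alpha_j(M_r)\ge a_j\ge\rho^j$ for every $j\le r$. Lemma 1 gives
$$V_r(M_r)\ge\prod_{j=1}^r\rho^j=\rho^{r(r+1)/2}.\qquad∎$$
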